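# How long can a robust Kalman filter keep track? Sharp rates under Kullback–Leibler observation uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an exactly known linear Gaussian process. Its sensor, at each step and conditionally on the past observations, lies within Kullback–Leibler tolerance $c\in(0,1]$ of the nominal one. This is the setting of the update-resilient Kalman filter of Yi and Zorzi. For observable models with positive definite noise covariances, we study the smallest worst-case probability that the error of a causal filter exceeds a large threshold $r$ within $N$ steps. If the state matrix is not stable and the horizon is not too short, this probability is of order $\min\{1,cN/r^\alpha\}$. Here $\alpha=2$ if the spectral radius exceeds one, and $\alpha=4d/(2d-1)$ if it equals one, where $d$ is the size of the largest Jordan block on the unit circle. The lower bound holds for all nonlinear filters, and a median of three linear estimates attains it up to a constant factor. For these models, no filter has a worst-case error moment of order above two that is bounded in time. The exponent of the update-resilient filter is never larger than $2$.

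*Keywords:* Robust Kalman filtering; Kullback–Leibler divergence; Minimax lower bound; Loss of track.

## 1 Introduction

Minimax filters describe model uncertainty through an ambiguity set. Levy and Nikoukhah [1] place a Kullback–Leibler (KL) ball around the whole state space model at each time step. Wasserstein balls are used in [2,3], and KL balls on mutually independent noises are used for control in [4]. Yi and Zorzi [5] keep the process model exact and confine the KL ball to the observation density. They derive the update-resilient Kalman filter (U-RKF). Their stability result states that, for small tolerances, its error under the associated least favorable model is bounded in mean square.

All these guarantees concern expected quadratic costs. In tracking, one also needs to know how long the error stays below a threshold $r$. Under the nominal Gaussian model this time is exponential in $r^2$, whereas a mean square bound only guarantees a time of order $r^2$. Thus, it is natural to ask how much of this gap can be closed over the ambiguity set of [5], by any filter whatsoever.

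Two neighboring lines of work do not answer this question. Outlier-robust filters [6,7,8] deal with corruptions at random times. In particular, [8] gives high probability bounds on time-averaged losses when the powers of the state matrix are bounded. A sensor in a KL ball, instead, may be wrong for long stretches, provided that this remains unlikely given the past data. The theory of stealthy attacks [9] also uses the KL divergence, but it constrains the law of the outputs and bounds the mean square error of a fixed Kalman filter.

In this paper, we determine the minimax probability of losing track within $N$ steps. We assume observability, positive definite noise covariances, a tolerance $c\in(0,1]$ and a large threshold $r$. Let $\rho$ be the spectral radius of the state matrix. There are three regimes.

- If $\rho>1$, the probability is of order $\min\{1,cN/r^2\}$, for $N$ above a multiple of $\ln r$. No filter improves on the exponent given by Chebyshev's inequality.
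- If $\rho=1$, it is of order $\min\{1,cN/r^{4d/(2d-1)}\}$, for $N$ above a multiple of $r^{2/(2d-1)}$. Here $d$ is the size of the largest Jordan block on the unit circle.
- If $\rho<1$, it is exponentially small in $r^2$, and the optimal exponent is attained by discarding all the observations. This holds for $N\ge r$ with $\ln N=o(r^2)$, when the initial covariance is at most the stationary one.

One filter without tuning parameters attains the first two rates. U-RKF can be made to lose track after about $r^2/c$ steps for every model. So, for random walks and constant velocity models, it misses the optimal time by a power of $r$. A projection step repairs this when $\rho=1$. To our knowledge, these are the first matching bounds on the peak error under KL observation uncertainty.

Some ingredients are classical. Feeding an estimator with data that look nominal is the idea of replay attacks [10]. The removal of hidden memory from a policy is due to Derman and Strauch [11]. Boosting confidence by a median goes back to [12], and our choice of scale is inspired by Lepski's method [13]. The new parts are a sensor that respects the KL constraint for almost every history, and a multiscale argument that matches it without logarithmic losses.

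Section 2 states the problem. Section 3 proves the lower bound, and Section 4 gives the filter attaining it. Section 5 treats stable processes. Section 6 compares U-RKF with these limits, and Section 7 concludes.

*Notation:* $\|\cdot\|$ is the Euclidean or operator norm, $\sigma_{max}$ is the largest eigenvalue, and $a_+=\max\{a,0\}$. The symbols $k,K$ denote positive constants that depend only on the nominal model and may change from line to line. Indexed constants $K_i$ are of the same kind but stay fixed. We write $f\asymp g$ if $kg\le f\le Kg$. A quantity is "large" if it exceeds a bound that depends only on the nominal model and on $c$.

## 2 Problem formulation

The process model and the nominal observation model are
$$x_{t+1}=Ax_t+w_t,\qquad y_t=Cx_t+\varepsilon_t,\tag{1}$$
with $x_t\in\mathbb R^n$ and $y_t\in\mathbb R^m$. The vectors $x_0\sim\mathcal N(0,P_0)$, $w_t\sim\mathcal N(0,Q)$ and $\varepsilon_t\sim\mathcal N(0,R)$ are independent. A known nonzero initial mean can be subtracted. **Throughout the paper, $(A,C)$ is observable, $Q>0$, $R>0$ and $0<c\le1$.**

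Let $X_t=(x_0,\dots,x_t)$ and $Y_t=(y_0,\dots,y_t)$, and let $\psi(\cdot|x_t)$ be the density of $\mathcal N(Cx_t,R)$. A *sensor* is a sequence of probability densities $\tilde\psi_t(\cdot|x_t,Y_{t-1})$, from which $y_t$ is drawn given $(X_t,Y_{t-1})$. The process model is exact, so $(w_u)_{u\ge t}$ is independent of $(X_t,Y_t)$. A sensor is *admissible* if, for every $t$,
$$\mathbb E\Big[\mathcal D_{KL}\big(\tilde\psi_t(\cdot|x_t,Y_{t-1}),\psi(\cdot|x_t)\big)\,\Big|\,Y_{t-1}\Big]\le c\quad\text{a.s.},\tag{2}$$
where the expectation is under the actual model.

This is the ambiguity set of [5, Section 2]. The dependence on $Y_{t-1}$ is implicit there: the maximizer is selected given $Y_{t-1}$, and the noise of the least favorable model depends on the prediction error. We require $\tilde\psi_t$ to integrate to one for each $(x_t,Y_{t-1})$, so that the sensor cannot alter the law of the state.

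A *filter* is any sequence of measurable maps $\hat x_{t|t}=g_t(Y_t)$. Its error is $e_t=x_t-\hat x_{t|t}$.

**Problem 1.** *Determine the minimax probability of losing track,*
$$F(N,r):=\inf_{\text{filters}}\ \sup_{\text{admissible sensors}}\ \mathbb P\Big(\max_{0\le t\le N}\|e_t\|>r\Big).$$

Let $\rho$ be the spectral radius of $A$, and let $d$ be the size of the largest Jordan block whose eigenvalue has modulus $\rho$. For $\rho\ge1$ we define
$$(\alpha,T_r):=\begin{cases}(2,\ \ln r)&\text{if }\rho>1,\\[2pt] \big(\tfrac{4d}{2d-1},\ r^{2/(2d-1)}\big)&\text{if }\rho=1.\end{cases}\tag{3}$$
Note that $2\le\alpha\le4$, and that $r^\alpha=r^2T_r$ if $\rho=1$.

**Conventions.** Let $v_t=y_t-Cx_t$ be the actual measurement error. For $t<0$ we set $x_t=0$ and $v_t=0$, and we let $X_t,Y_t$ be empty. We set $w_{-1}=x_0$ and $w_t=0$ for $t<-1$. Then the process equation holds for all $t\in\mathbb Z$.

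Let $\mathcal O^\dagger$ be a left inverse of the observability matrix. The *deadbeat estimate* is
$$z_t:=A^{n-1}\mathcal O^\dagger[\,y_{t-n+1}^\top\ \cdots\ y_t^\top\,]^\top\quad(t\ge n-1),\qquad z_t:=0\quad(t<n-1).\tag{4}$$
For every $t$, the error $x_t-z_t$ is a linear function of $v_{t-n+1},\dots,v_t$ and $w_{t-n+1},\dots,w_{t-1}$, with coefficients bounded uniformly in $t$.

Finally, we fix a complex Jordan basis of $A$. Each coordinate is a row vector $\ell$ associated with an eigenvalue $\lambda$. If $|\lambda|<1$, then $\ell A^j$ decays geometrically. If $|\lambda|=\rho$, then $\ell(A-\lambda I)^d=0$.

## 3 A lower bound for all filters

We use a sensor that, from a random time on, reports a simulated trajectory branching off the true one. The two trajectories need about $T_r$ steps to move a distance $r$ apart, at a total KL cost of order $r^\alpha$. We will show that such an episode can be started at a rate of order $c/r^\alpha$.

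Let $\Sigma_j=\sum_{i=0}^{j-1}A^iQ(A^i)^\top$ and $s_j=\sigma_{max}(\Sigma_j)^{1/2}$. The separation of the two trajectories obeys
$$\Delta_0=0,\qquad \Delta_{j+1}=A\Delta_j+\omega_j,\qquad \omega_j\sim\mathcal N(0,2Q)\ \text{i.i.d.}$$
Given $b_1,\dots,b_T>0$, let $\pi:=\mathbb P(\|\Delta_j\|>b_j\text{ for some }1\le j\le T)$.

**Lemma 2.** *We have $s_j\asymp j^{d-1/2}$ if $\rho=1$, and $s_j\asymp j^{d-1}\rho^j$ if $\rho>1$. In both cases, for every $T\ge1$ there are $b_1,\dots,b_T\le Ks_T$ such that $\pi\le0.01$ and $\sum_jb_j^2\le Ks_T^\alpha$.*

*Proof.* Since $Q>0$, we have $s_j^2\asymp\sum_{i<j}\|A^i\|^2$. The Jordan form gives $\|A^i\|\asymp(i+1)^{d-1}\rho^i$, and the first claim follows.

If $\rho>1$, then $\mathbb E\|\Delta_j\|^2\le2ns_j^2\le Ks_T^2\rho^{-2(T-j)}$. Take $b_j=K_0s_T\rho^{-(T-j)/2}$. By Markov's inequality $\pi\le K/K_0^2$, which is at most $0.01$ for a suitable $K_0$. Moreover $\sum_jb_j^2\le Ks_T^2$.

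Let $\rho=1$. For a coordinate with $|\lambda|<1$, we have $\mathbb E\max_{j\le T}|\ell\Delta_j|^2\le\sum_{j\le T}\mathbb E|\ell\Delta_j|^2\le KT$. For $|\lambda|=1$, put $\gamma^i_j=\lambda^{-j}\ell(A-\lambda I)^i\Delta_j$. Then
$$\gamma^i_{j+1}=\gamma^i_j+\lambda^{-1}\gamma^{i+1}_j+\lambda^{-j-1}\ell(A-\lambda I)^i\omega_j .$$
Let $\Gamma_i$ be the $L^2$ norm of $\max_{j\le T}|\gamma^i_j|$. Doob's inequality gives $\Gamma_i\le T\Gamma_{i+1}+K\sqrt T$. Since $\Gamma_d=0$, we obtain $\Gamma_0\le KT^{d-1/2}$. Hence $\mathbb E\max_{j\le T}\|\Delta_j\|^2\le Ks_T^2$, and we can take $b_j=K_0s_T$. Finally, $Ts_T^2\asymp T^{2d}\asymp s_T^\alpha$. ∎

**Lemma 3.** *Let $A$ be arbitrary, $T\ge1$ and $b_1,\dots,b_T,\beta>0$. Let $\tau$ be a random time in $\{0,1,\dots,\infty\}$ such that, for every $t\ge0$, $\mathbb P(\tau\ge t)>0$ and*
$$\sigma_{max}(R^{-1})\sum_{j=1}^T\frac{\mathbb P(\tau=t-j)}{\mathbb P(\tau\ge t)}\big(\|C\|^2b_j^2+\beta^2\mathbf 1_{j=T}\big)\le c.\tag{5}$$
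*Let $S$ be the first $t\ge0$ such that $\|y_t-CAz_{t-1}\|>\beta/2$. Then there is an admissible sensor such that, for every filter, $r>0$ and $u\ge0$,*
$$\mathbb P(S=u+T,\ \|e_{u+T}\|>r)\ge\mathbb P(\tau=u)\Big[\mathbb P\big(|\xi|>r/s_T\big)-\pi-K(u+T+1)e^{-k\beta^2}\Big],\tag{6}$$
*where $\xi\sim\mathcal N(0,1)$.*

*Proof.* We first build a mechanism with hidden memory, and then remove the memory.

*Construction.* Take $\tau$ and a copy $(w'_t)$ of the process noise, independent of each other and of all the variables in (1). Set $x'_t=x_t$ for $t\le\tau$, and $x'_{t+1}=Ax'_t+w'_t$ for $t\ge\tau$. Let $y'_t=Cx'_t+\varepsilon_t$. Given any value of $\tau$, the sequence $(y'_t)$ has the nominal law $\mathbb P_{nom}$. Given $\tau=u<\infty$, the differences $x_{u+j}-x'_{u+j}$ are distributed as $(\Delta_j)$, and we use the same symbol for them.

Call the time $t$ *active* if $t=\tau+j$ with $1\le j\le T$, and $\|\Delta_i\|\le b_i$ for all $1\le i\le j$. Fix a unit vector $\mathbf n\in\mathbb R^m$. The output is
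$$y_t=\begin{cases}y'_t+\beta\,\mathbf n\,\mathbf 1_{t=\tau+T}&\text{if $t$ is active},\\ Cx_t+\varepsilon_t&\text{otherwise.}\end{cases}$$
The final spike serves to make the time $\tau+T$ recognizable from the outputs.

*KL cost.* Condition on $\tau$, on both trajectories up to time $t$, and on $\varepsilon_0,\dots,\varepsilon_{t-1}$. These variables determine $Y_{t-1}$, and given them $y_t\sim\mathcal N(Cx_t+\mu_t,R)$. The divergence from $\psi(\cdot|x_t)$ is $\kappa_t=\frac12\mu_t^\top R^{-1}\mu_t$. It vanishes unless $t$ is active. If $t=\tau+j$ is active, then
$$\kappa_t\le\sigma_{max}(R^{-1})\big(\|C\|^2b_j^2+\beta^2\mathbf 1_{j=T}\big).$$
We have $Y_{t-1}=Y'_{t-1}$ both when $t$ is active and when $\tau\ge t$. Hence, for every Borel set $E$,
$$\mathbb P(\tau=t-j,\ t\text{ active},\ Y_{t-1}\in E)\le\mathbb P(\tau=t-j)\,\mathbb P_{nom}(E),$$
$$\mathbb P(Y_{t-1}\in E)\ge\mathbb P(\tau\ge t)\,\mathbb P_{nom}(E).$$
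It follows that $\mathbb P(\tau=t-j,\ t\text{ active}\mid Y_{t-1})\le\mathbb P(\tau=t-j)/\mathbb P(\tau\ge t)$ almost surely. By (5), $\mathbb E[\kappa_t|Y_{t-1}]\le c$ almost surely.

*Error.* Condition on $\tau=u$. Let $\hat x'$ be the output of the filter on the record $Y'_{u+T}$, with the spike added to its last entry. We have $x_{u+T}=A^Tx_u+W$, where $W\sim\mathcal N(0,\Sigma_T)$ is independent of $(x_u,\hat x')$. Project on a leading eigenvector of $\Sigma_T$. An interval of given length has the largest Gaussian mass when it is centered, so
$$\mathbb P(\|x_{u+T}-\hat x'\|>r\mid\tau=u)\ge\mathbb P(|\xi|>r/s_T).$$
The time $u+T$ is active except with probability $\pi$, and in that case $\hat x_{u+T|u+T}=\hat x'$.

Under $\mathbb P_{nom}$, the residuals
$$y_t-CAz_{t-1}=CA(x_{t-1}-z_{t-1})+Cw_{t-1}+\varepsilon_t$$
are centered Gaussian with bounded covariances. Thus, except with probability $K(u+T+1)e^{-k\beta^2}$, all the residuals computed from $Y'_{u+T}$ have norm below $\beta/2$. If, in addition, $u+T$ is active, then the spike gives $S=u+T$. This proves (6) for the mechanism.

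*Removal of the memory.* Define $\tilde\psi_t(\cdot|x_t,Y_{t-1})$ as the conditional density of $y_t$ given $(x_t,Y_{t-1})$ in the mechanism. This sensor and the mechanism give the same laws to $(x_t,Y_{t-1})$ and to $(x_t,Y_t)$, for each $t$. Indeed, if the laws of $(x_t,Y_{t-1})$ agree, so do those of $(x_t,Y_t)$. Then so do those of $(x_{t+1},Y_t)$, because $w_t$ is independent of $(x_t,Y_t)$ in both models.

By convexity of the divergence, $\mathcal D_{KL}(\tilde\psi_t,\psi)\le\mathbb E[\kappa_t|x_t,Y_{t-1}]$, so (2) holds. The event in (6) is determined by $(x_{u+T},Y_{u+T})$, so its probability is unchanged. ∎

**Theorem 4.** *Let $\rho\ge1$. For every large $r$ there is an admissible sensor such that, for every filter and every $N\ge KT_r$,*
$$\mathbb P\Big(\max_{t\le N}\|e_t\|>r\Big)\ge\tfrac45\big(1-e^{-kcN/r^\alpha}\big).$$

*Proof.* Let $T$ be the smallest integer with $s_T\ge10r$. By Lemma 2, $s_T\asymp r$ and $T\asymp T_r$. Take the $b_j$ of that lemma, $\beta=r$, and
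$$\mathbb P(\tau=u)=\delta(1-\delta)^u,\qquad \delta=kc/r^\alpha.$$
For large $r$ we have $\delta T\le1/2$, so every ratio in (5) is at most $\delta(1-\delta)^{-T}\le2\delta$. The left side of (5) is then at most $K\delta r^\alpha$, and (5) holds if $k$ is small enough.

Since $\mathbb P(|\xi|>0.1)>0.92$, the bracket in (6) is at least $0.9$ for all $u\le r^5$ when $r$ is large. The events in (6) are disjoint for different $u$. Summing over $u\le U:=\min\{N-T,r^5\}$, the probability of losing track is at least $0.9(1-e^{-\delta U})$.

If $U=N-T$ and $N\ge2T$, then $\delta U\ge\delta N/2$. If $U=r^5$, then $\delta U\ge kcr$, and the bound exceeds $4/5$ for large $r$. ∎

The same construction shows that mean square boundedness cannot be upgraded to any higher moment.

**Corollary 5.** *Let $\rho\ge1$. For every large $t$ there is an admissible sensor under which every filter satisfies $\mathbb P(\|e_t\|>s_t/10)\ge kc/s_t^2$. Hence, for every $p>2$,*
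$$\inf_{\text{filters}}\ \sup_{\text{admissible sensors}}\mathbb E\|e_t\|^p\ \ge\ 10^{-p}kc\,s_t^{p-2}\longrightarrow\infty\qquad(t\to\infty).$$

*Proof.* Apply Lemma 3 with $T=t$, the $b_j$ of Lemma 2, and $\beta=s_t$. Let $\tau=0$ with probability $\delta=kc/s_t^2$, and $\tau=\infty$ otherwise. The sum in (5) has at most one nonzero term, so the left side is at most $K\delta s_t^2\le c$. Since $s_t^2\ge kt$, the bracket in (6) with $u=0$ and $r=s_t/10$ is at least $0.9$ for large $t$. ∎

## 4 An order-optimal median filter

We now show that Theorem 4 is matched by the following filter, which does not depend on $c$, $r$ or $N$.

> **Algorithm 1** Median filter at time step $t$
>
> **Input:** the last $3n$ observations, $A$, $C$. **Output:** $\hat x^{med}_{t|t}$.
>
> 1. Compute $z_t$, $z_{t-n}$ and $z_{t-2n}$ by (4).
> 2. Let $\hat x^{med}_{t|t}$ be the entrywise median of $z_t$, $A^nz_{t-n}$ and $A^{2n}z_{t-2n}$.

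The three errors are not independent, and the sensor of Section 3 corrupts all of them at once. We must show that no admissible sensor does so much more often. The ambiguity set enters only through the next lemma.

**Lemma 6.** *Let $A$ be arbitrary. For every large $a$, every admissible sensor and every $t\in\mathbb Z$,*
$$\mathbb E\big[(\|x_t-z_t\|-a)_+^2\,\big|\,Y_{t-n}\big]\le Kc,\qquad\mathbb P\big(\|x_t-z_t\|>a\,\big|\,Y_{t-n}\big)\le Kc/a^2.\tag{7}$$

*Proof.* We use the Donsker–Varadhan inequality
$$\mathbb E_{\tilde\psi}f\le\mathcal D_{KL}(\tilde\psi,\psi)+\ln\mathbb E_\psi e^f,$$
valid for measurable $f\ge0$. Take $f=(\|v_s\|-a_0)_+^2/(4\sigma_{max}(R))$. By dominated convergence, $\ln\mathbb E_\psi e^f\le c$ for large $a_0$. Then (2) gives $\mathbb E[(\|v_s\|-a_0)_+^2|Y_{s-1}]\le8\sigma_{max}(R)c$.

For large $a_0$ we also have $\mathbb E(\|w_s\|-a_0)_+^2\le c$, and $w_s$ is independent of $Y_{t-n}$ for $s>t-n$. The representation of $x_t-z_t$ given after (4) now yields the first inequality for $a\ge Ka_0$. The second follows from the first, applied with $a/2$, and Markov's inequality. ∎

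The main step is the construction of an auxiliary filter tuned to a given accuracy. It is needed only in the analysis. It extrapolates from a coarse grid of samples, and moves to a finer grid only if two disjoint stretches of data both look rough at that scale.

**Proposition 7.** *Let $\rho=1$. For every large $a$ there is a filter $x^a_t$ such that, for every admissible sensor and every finite interval $I\subset\mathbb Z$,*
$$\mathbb P\Big(\max_{t\in I}\|x_t-x^a_t\|>a\Big)\le Kc\Big(\frac1{a^2}+\frac{|I|}{a^\alpha}\Big).\tag{8}$$

*Proof.* Let $T$ be a large power of two, and put $\eta=c/T^{2d-1}$. For each Jordan coordinate $\ell x_t$, we construct a causal estimate with the following property: on any interval $I$ of $T$ integers, its error is at most $KT^{d-1/2}$ throughout $I$, except with probability $K\eta$.

This suffices. Reassembling the coordinates and taking the real part gives a filter with the same property and error at most $K_1T^{d-1/2}$. Choose the largest power of two $T$ such that $K_1T^{d-1/2}\le a$. Then $\eta\asymp c/a^2$ and $T\asymp a^{\alpha-2}$. Covering a general $I$ by $\lceil|I|/T\rceil$ intervals gives (8).

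If $|\lambda|<1$, the estimate $0$ works, because $\ell x_t$ is centered Gaussian with bounded variance. So let $|\lambda|=1$, and put
$$p_t=\lambda^{-t}\ell x_t,\qquad q_t=\lambda^{-t}\ell z_t.$$
We have to estimate $p_t$ from the observed values $q_s$, $s\le t$.

*Step 1: differences and extrapolation.* A *scale* is a power of two $h$ with $1\le h\le T$, and we write $\nu=T/h$. A *block* of scale $h$ is a set $B=\{s,s+h,\dots,s+dh\}$ with $s\in h\mathbb Z$. For a sequence $f$, let
$$D_Bf=\sum_{i=0}^d(-1)^{d-i}\binom di f_{s+ih}.$$
For $t\ge s$ we have
$$p_t=\lambda^{-t}\ell A^{t-s}x_s+\lambda^{-t}\sum_{u=s}^{t-1}\ell A^{t-1-u}w_u.$$
The first term is a polynomial in $t$ of degree less than $d$, so $D_B$ annihilates it. Therefore $D_Bp$ is centered Gaussian and independent of $(X_s,Y_s)$, and
$$\mathbb E|D_Bp|^2\le Kh^{2d-1}.\tag{9}$$

Let $E_h(t;f)$ be the value at $t$ of the polynomial of degree less than $d$ that interpolates $f$ at the last $d$ points of $h\mathbb Z$ not exceeding $t$. Its weights are bounded by a constant depending only on $d$. Also, $E_1(t;f)=f_t$.

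The functional $E_{2h}(t;\cdot)-E_h(t;\cdot)$ involves only the $2d$ points of $h\mathbb Z\cap(t-2dh,t]$, and it annihilates the polynomials of degree less than $d$. The $d$ blocks contained in these points give a basis $\{D_B\}$ of all such functionals. Hence
$$|E_{2h}(t;f)-E_h(t;f)|\le K\max\{|D_Bf|:\ B\subset(t-2dh,t]\text{ of scale }h\}.\tag{10}$$

*Step 2: the estimate.* Let $M$ be the smallest power of two with $M^{1/4}\ge d+2$. Define
$$H_h=h^{d-3/4}T^{1/4},\qquad\theta_h=\frac{H_h}{3dM}.$$
The sum of $H_h$ over all scales is at most $KT^{d-1/2}$. At scale $h$, we call

- a block *hot* if $|D_Bp|>H_h$;
- a block *warm* if $|D_Bp|>\theta_h$;
- a block *flagged* if $|D_Bq|>2\theta_h$;
- a point $s\in h\mathbb Z$ *false* if $|q_s-p_s|>2^{-d}\theta_h$.

Flags can be computed from the observations. Moreover,
$$|D_Bq-D_Bp|\le\theta_h\quad\text{if $B$ contains no false point.}\tag{11}$$

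Let $W_t=[t-dT,t]$. Let $h_0$ be the smallest scale with $h_0\ge T/(\ln T)^3$. For large $T$ we have $h_0\ge n$. Define $\hat h_t$ as the smallest scale $h\ge h_0$ at which $W_t$ contains two disjoint flagged blocks, and set $\hat h_t=T$ if there is none. The estimate is
$$\hat p_t=E_{\hat h_t}(t;q).$$

*Step 3: four unlikely events.* We have $H_h^2/h^{2d-1}=\sqrt\nu$. By (9), a given block is warm with probability at most $Ke^{-k\sqrt\nu}$, and the same bound holds for being hot.

Since $\theta_h\ge kT^{1/4}$ is large, (7) applies and gives
$$\mathbb P(s\text{ is false at scale }h\mid Y_{s-n})\le Kc/\theta_h^2\le K\nu^{2d}\eta.\tag{12}$$
By (11), a flagged block is warm or contains a false point. So a given block is flagged with probability at most $K(e^{-k\sqrt\nu}+\nu^{2d}\eta)$.

Let $I^+=\bigcup_{t\in I}W_t$. It contains at most $K\nu$ points of $h\mathbb Z$. In the following events, all blocks and points lie in $I^+$.

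(a) *There is a false point at scale $T$.* By (12), this has probability at most $K\eta$.

(b) *There is a hot block at some scale $h<Mh_0$.* There are at most $KT$ blocks in total, and at these scales $\nu\ge(\ln T)^3/M$. The probability is at most $KT\exp(-k(\ln T)^{3/2})$, which is below $\eta$ for large $T$.

(c) *At some scale $h\ge h_0$, there are a false point $s$ and a warm block starting at or after $s$.* Whether $s$ is false is determined by $(X_s,Y_s)$, and $D_Bp$ is independent of these variables. The probability is at most
$$K\sum_h\nu^{2d+2}e^{-k\sqrt\nu}\,\eta\le K\eta.$$

(d) *At some scale $h\ge h_0$, there are a flagged block and a false point $s$ strictly after its end.* The block ends no later than $s-h\le s-n$, so its flag is determined by $Y_{s-n}$. By (12), the probability is at most
$$K\sum_{h\ge h_0}\nu^2\big(e^{-k\sqrt\nu}+\nu^{2d}\eta\big)\nu^{2d}\eta\le K\eta,$$
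where we used $\nu\le(\ln T)^3$ and $\eta\le1/T$.

From now on, assume that none of (a)–(d) occurs.

*Step 4: two rough blocks exclude false points.* Let $h\ge h_0$. Suppose that $I^+$ contains two disjoint blocks $B_1,B_2$ of scale $h$, with $B_1$ before $B_2$. Suppose that either both are flagged, or both satisfy $|D_Bp|>3\theta_h$. We claim that $I^+$ has no false point at scale $h$.

In the first case, there is no false point after the end of $B_1$, since (d) does not occur. By (11), $B_2$ is then warm. Since (c) does not occur, there is no false point up to the start of $B_2$ either.

In the second case, $B_2$ is warm. Since (c) does not occur, there is no false point up to its start. By (11), $B_1$ is then flagged. Since (d) does not occur, there is no false point after its end. This proves the claim.

For $t\in I$, the claim and the exclusion of (a) show that $W_t$ has no false point at scale $\hat h_t$. Therefore
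$$|\hat p_t-E_{\hat h_t}(t;p)|\le K\theta_{\hat h_t}\le KT^{d-1/2}.\tag{13}$$

*Step 5: the selected scale is fine enough.* Fix $t\in I$. Let $h^*$ be the smallest scale below $T$ at which $W_t$ contains a hot block, and set $h^*=T$ if there is none. We show that $\hat h_t\le h^*$.

We may assume $h^*<T$. Since (b) does not occur, $h:=h^*/M$ is a scale with $h\ge h_0$. Let $B^*\subset W_t$ be a hot block of scale $h^*$. The identity $(\zeta^M-1)^d=(1+\zeta+\dots+\zeta^{M-1})^d(\zeta-1)^d$ gives
$$D_{B^*}p=\sum_ia_iD_{B_i}p,\qquad0\le a_i\le M^{d-1}.$$
Here the $B_i$ are the consecutive blocks of scale $h$ in the span of $B^*$, and there are at most $dM$ of them. Consequently,
$$\sum_i|D_{B_i}p|>\frac{H_{Mh}}{M^{d-1}}=M^{1/4}H_h\ge(d+2)H_h .$$
By minimality of $h^*$, every term is at most $H_h$. The terms not exceeding $3\theta_h$ contribute at most $H_h$ in total. Hence at least $d+2$ terms exceed $3\theta_h$, and the first and last of the corresponding blocks are disjoint.

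By Step 4, there is no false point at scale $h$. By (11), both blocks are flagged. Thus $\hat h_t\le h<h^*$.

So $W_t$ contains no hot block at any scale below $\hat h_t$. Summing (10) over these scales gives
$$|p_t-E_{\hat h_t}(t;p)|\le K\sum_{h<\hat h_t}H_h\le KT^{d-1/2}.$$
Together with (13), this completes the proof. ∎

**Theorem 8.** *Let $e_t$ be the error of Algorithm 1 under any admissible sensor.*

*(i) For every $A$, every large $a$ and every $t$, we have $\mathbb E(\|e_t\|-a)_+^2\le Kc$. In particular, the error is bounded in mean square, uniformly over the ambiguity set.*

*(ii) If $\rho\ge1$, $r$ is large and $N\ge T_r$, then $\mathbb P(\max_{t\le N}\|e_t\|>r)\le KcN/r^\alpha$.*

*Proof.* Let $e^j_t=x_t-A^{jn}z_{t-jn}$ for $j=0,1,2$. By the process equation,
$$\|e^j_t\|\le K_2\Big(\|x_{t-jn}-z_{t-jn}\|+\max_{t-2n\le u<t}\|w_u\|\Big).\tag{14}$$
The error $e_t$ is the entrywise median of the $e^j_t$, so $\|e_t\|\le\sum_j\|e^j_t\|$. Then (i) follows from (7) and the Gaussian tails of $w_u$. For $\rho>1$, (ii) follows from (i), Markov's inequality and a union bound.

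Let $\rho=1$ and $a=r/(5K_2\sqrt n)$. With $x^a$ from Proposition 7, define the *alarm*
$$\mathcal A_s=\{\|z_s-x^a_s\|>3a\}.$$
This event is determined by $Y_s$. It implies $\|x_s-z_s\|>2a$ or $\|x_s-x^a_s\|>a$. By (7), and by (8) with $|I|=1$, we obtain $\mathbb P(\mathcal A_s)\le Kc/a^2$. The conditional bound in (7) then gives, for $s'\ge s+n$,
$$\mathbb P\big(\mathcal A_s,\ \|x_{s'}-z_{s'}\|>4a\big)\le Kc^2/a^4.\tag{15}$$

Suppose that $\|w_u\|\le a$ for all $u<N$, and that $\|x_s-x^a_s\|\le a$ for $0\le s\le N$. If $\|e_t\|>r$ for some $t\le N$, then an entry of $e_t$ exceeds $r/\sqrt n$ in modulus. The same entry does so in at least two of the $e^j_t$.

By (14), there are then times $0\le s<s'\le N$, with $s'-s\in\{n,2n\}$, at which the deadbeat error exceeds $4a$. At time $s$ this raises the alarm, so the event in (15) occurs. There are at most $2(N+1)$ such pairs. Therefore
$$\mathbb P\Big(\max_{t\le N}\|e_t\|>r\Big)\le KNe^{-ka^2}+Kc\Big(\frac1{a^2}+\frac N{a^\alpha}\Big)+\frac{KNc^2}{a^4}.$$
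Since $a\asymp r$, $r^{-2}=T_r/r^\alpha$, $c\le1$ and $\alpha\le4$, each term is at most $KcN/r^\alpha$ for large $r$. ∎

We can now answer Problem 1 for models that are not stable.

**Corollary 9.** *Let $\rho\ge1$. For large $r$ and $N\ge KT_r$,*
$$F(N,r)\asymp\min\{1,\ cN/r^\alpha\}.$$
*For large $N$, the minimax peak error $r_N:=\inf\{r:F(N,r)\le1/2\}$ satisfies $r_N\asymp(cN)^{1/\alpha}$.*

*Proof.* The first claim combines Theorems 4 and 8. For the second, apply them with $r$ equal to a small and to a big constant multiple of $(cN)^{1/\alpha}$, respectively. In both cases $T_r=o(N)$, and $F$ is nonincreasing in $r$. ∎

## 5 Stable processes

If $\rho<1$, then $\Sigma_j$ increases to the stationary covariance $\Sigma_\infty$. Let $s_\infty^2=\sigma_{max}(\Sigma_\infty)$. The next result shows that any positive tolerance makes the observations useless at the level of the large deviation exponent.

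**Theorem 10.** *Let $\rho<1$ and $P_0\le\Sigma_\infty$. Let $r\to\infty$, with $N\ge r$ and $\ln N=o(r^2)$. Then, for fixed $c$,*
$$\frac1{r^2}\ln F(N,r)\longrightarrow-\frac1{2s_\infty^2},$$
*and the filter $\hat x_{t|t}=0$ attains this exponent.*

*Proof.* By induction, the covariance of $x_t$ is at most $\Sigma_\infty$. So the zero filter loses track with probability at most $(N+1)\mathbb P(\chi^2_n>r^2/s_\infty^2)$. This gives the upper bound.

For the lower bound, apply Lemma 3 with $T=\lceil r\rceil$ and $b_j=\beta=K_3r$. The covariance of $\Delta_j$ is at most $2\Sigma_\infty$. Hence we can choose $K_3$ so that both subtracted terms in (6), for $u=0$, are at most $KTe^{-r^2/s_\infty^2}$.

Let $\tau=0$ with probability $\delta=kc/r^2$, and $\tau=\infty$ otherwise. Then (5) holds for small $k$, as in Corollary 5. Since $s_T\to s_\infty$,
$$F(N,r)\ge\delta\Big[\mathbb P(|\xi|>r/s_T)-KTe^{-r^2/s_\infty^2}\Big]=\exp\Big(-\frac{(1+o(1))\,r^2}{2s_\infty^2}\Big).\qquad∎$$

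## 6 Comparison with the update-resilient filter

### 6.1 Loss of track of U-RKF

U-RKF, its risk sensitive relaxation [5, Algorithms 1 and 2] and the standard Kalman filter all have the form
$$\hat x_{t|t}=\hat x_t+L_t(y_t-C\hat x_t),\qquad L_t=P_tC^\top(CP_tC^\top+R)^{-1}.\tag{16}$$
Here $\hat x_t$ is a function of $Y_{t-1}$, and $P_t$ is deterministic with $P_t\ge Q$ for $t\ge1$. No choice of $P_t$ yields an exponent above $2$.

**Proposition 11.** *Let $A$ be arbitrary and $r\ge1$. For every filter of the form (16), there is an admissible sensor such that, for all $N$,*
$$\mathbb P\Big(\max_{t\le N}\|e_t\|>r\Big)\ge1-e^{-kcN/r^2}.$$
*Its measurement errors are independent over time and independent of the state.*

*Proof.* Since $C\ne0$, for $t\ge1$ we have
$$\operatorname{tr}(CL_t)\ge m-\operatorname{tr}\big(R(CQC^\top+R)^{-1}\big)>0.$$
Thus $\|L_t\|\ge k$, and there are vectors $o_t$ with $\|L_to_t\|=2r$ and $\|o_t\|\le Kr$.

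Let $y_0$ be nominal, and let $y_t=Cx_t+\varepsilon_t+\zeta_to_t$ for $t\ge1$. The $\zeta_t$ are independent of each other and of the variables in (1). They equal $\pm1$ with probability $\delta/2$ each, and $0$ otherwise. By convexity the divergence is at most $K\delta r^2$, so $\delta=kc/r^2$ is admissible.

Given $X_t$, $Y_{t-1}$ and $\varepsilon_t$, at least one of the two signs yields $\|e_t\|\ge2r$. Hence the filter keeps track up to time $N$ with probability at most $(1-\delta/2)^N$. ∎

### 6.2 A projection step

Algorithm 1 is not designed for a small mean square error. However, it can safeguard any other filter, and U-RKF in particular.

**Proposition 12.** *Fix a large $a$, and let $\bar x_{t|t}$ be any filter, with error $\bar e_t$. Let $\tilde e_t$ be the error of its projection on the ball of radius $a$ about $\hat x^{med}_{t|t}$. For every admissible sensor and every $t$,*
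$$\big(\mathbb E\|\tilde e_t\|^2\big)^{1/2}\le\big(\mathbb E\|\bar e_t\|^2\big)^{1/2}+K\sqrt c .$$
*If $\rho\ge1$, then $\tilde e_t$ also satisfies Theorem 8(ii) for large $r\ge2a$.*

*Proof.* Let $\Pi$ be the projection and $e_t$ the error of Algorithm 1. Since $\Pi$ is nonexpansive,
$$\|\tilde e_t\|\le\|x_t-\Pi x_t\|+\|\Pi x_t-\Pi\bar x_{t|t}\|\le(\|e_t\|-a)_++\|\bar e_t\|.$$
Theorem 8(i) gives the first claim. The second follows from $\|\tilde e_t\|\le\|e_t\|+a$ and Theorem 8(ii) with threshold $r/2$. ∎

### 6.3 Examples

The table evaluates Corollary 9 and Proposition 11 for some standard models. Its last two columns give the order of the smallest threshold that can be guaranteed over $N$ steps with probability $1/2$, for large $N$.

| Process model | $\alpha$ | Best filter | U-RKF (at least) |
|---|---|---|---|
| Random walk ($\rho=1$, $d=1$) | $4$ | $(cN)^{1/4}$ | $(cN)^{1/2}$ |
| Constant velocity ($\rho=1$, $d=2$) | $8/3$ | $(cN)^{3/8}$ | $(cN)^{1/2}$ |
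| Constant acceleration ($\rho=1$, $d=3$) | $12/5$ | $(cN)^{5/12}$ | $(cN)^{1/2}$ |
| Model of [5, Section 5.1] ($\rho=1.2$) | $2$ | $(cN)^{1/2}$ | $(cN)^{1/2}$ |

For a stable model, the zero filter achieves order $\sqrt{\ln N}$, while U-RKF still needs at least order $(cN)^{1/2}$.

## 7 Conclusion

We have determined how far a mean square guarantee can be strengthened under conditional KL uncertainty in the observations. If the process is not stable, no filter bounds a higher moment uniformly over time and over the ambiguity set. If $\rho>1$, no filter improves on the loss-of-track exponent given by Chebyshev's inequality. If $\rho=1$, the exponent improves to exactly $4d/(2d-1)$. A median of three deadbeat estimates achieves this, while inflating the covariance of a Kalman filter does not.

For $\rho\ge1$, our bounds are sharp only up to constants that depend on the nominal model, and they require a threshold that is large in terms of $c$. The sensor in Theorem 4 depends on the threshold and on the past observations. We leave open the exact constants, and the rates for sensors that cannot use the past observations.
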